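# The Extra Rounds of Optimal Weak-to-Strong Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost reaches error $\varepsilon$ after about $T_\varepsilon\approx\ln(1/\varepsilon)/(2\gamma^2)$ calls to a weak learner with advantage $\gamma$, and this leading constant is the best possible. Its sample complexity is not optimal. Høgsgaard, Larsen and Mathiasen showed that a majority of five AdaBoosts attains the optimal sample complexity $\Theta(d/(\gamma^2\varepsilon))$, where $d$ is the VC-dimension of the weak hypotheses. We prove that some constant factor of extra calls is unavoidable. Unless $d$ is small, every Boosting algorithm that makes at most $(1+\eta)T_\varepsilon$ calls needs $\Omega(d\ln(1/\eta)/(\gamma^2\varepsilon))$ samples for small $\varepsilon$. Thus no sample optimal algorithm comes within a factor $1+o(1)$ of AdaBoost's number of calls. The bound allows any rule for combining the weak hypotheses, and it persists when many calls are made in parallel. We also give an algorithm that matches it, so the factor $\ln(1/\eta)$ is tight.

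## 1 Introduction

A Boosting algorithm builds an accurate classifier from a base learner that is only slightly better than guessing. It spends two resources in doing so: training samples and calls to the base learner. The optimal amount of each is known. This paper asks whether one algorithm can attain both.

**Weak-to-Strong Learning.** Let $\mathcal X$ be an input domain, which we take to be countable to avoid questions of measurability. Let $c:\mathcal X\to\{-1,1\}$ be an unknown target and $\mathcal D$ an unknown distribution, and write $\mathrm{er}_{\mathcal D}(g)=\Pr_{x\sim\mathcal D}[g(x)\ne c(x)]$. A *$\gamma$-weak learner* $\mathcal W$ maps every distribution $Q$ over $\mathcal X$ to a hypothesis $h\in\mathcal H$ with $\mathrm{er}_Q(h)\le 1/2-\gamma$. The hypothesis set $\mathcal H$ has VC-dimension at most $d$.

A *booster* receives $m$ i.i.d. samples from $\mathcal D$, labeled by $c$. It calls $\mathcal W$ on adaptively chosen distributions over these samples and then outputs a classifier $g$. It knows $d$, $\gamma$ and the target error $\varepsilon$, but it does not know $\mathcal H$. It may be randomized, it sees each returned hypothesis on all of $\mathcal X$, and there is no restriction on its computation or on the form of $g$.

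**Sample Complexity.** Larsen and Ritzert [16] proved that the optimal number of samples, at constant confidence, is

$$\Theta\!\left(\frac{d}{\gamma^2\varepsilon}\right).\tag{1}$$

AdaBoost [7] misses (1) by a logarithmic factor [13, 10]. The algorithm of [16] and the Bagging based algorithm of Larsen [15] remove this factor by running AdaBoost a growing number of times. Høgsgaard, Larsen and Mathiasen [12], building on [1], showed that five runs on disjoint parts of the data suffice in expectation. Høgsgaard and Larsen [11] reduced five to three.

**Number of Calls.** Define

$$I(x)=-\tfrac12\ln(1-x^2),\qquad T_\varepsilon=\frac{\ln(1/\varepsilon)}{I(2\gamma)}=(1+O(\gamma^2))\,\frac{\ln(1/\varepsilon)}{2\gamma^2}.$$

After $T$ calls, AdaBoost has training error at most $e^{-TI(2\gamma)}$. It therefore reaches error $\varepsilon$ with $\lceil T_{\varepsilon/4}\rceil=(1+o(1))T_\varepsilon$ calls, from a number of samples within polylogarithmic factors of (1) [7]. Freund's lower bound [6], see also [20, Chapter 13], shows that $(1-o(1))T_\varepsilon$ calls are necessary in general.

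The authors of [12] set out to combine the optimal sample complexity with the running time of AdaBoost, and they compare the two algorithms down to constant factors. Their Majority-of-5 makes $O(\gamma^{-2}\ln m)$ calls, which is $O(T_\varepsilon)$ when $\varepsilon$ is polynomially small in $\gamma/d$. The leading constant exceeds one for two reasons. There are several runs, and each run continues past accuracy $\varepsilon$ until it has large margins. Could a better algorithm avoid both losses?

### 1.1 Our Contributions

Our main result is that it cannot. We state the result for boosters that work in *rounds*, where a round consists of up to $p$ simultaneous calls. A sequential booster has $p=1$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds. Let $0<\gamma\le1/16$, $0<\varepsilon<1$, $\ln^{-1/2}(1/\varepsilon)\le\eta\le1/C$, $p\ge1$ and*

$$d\ge C\left(\ln(1/\gamma)+\ln\ln(1/\varepsilon)+\eta^{-2}\ln(p/\eta)\right).\tag{2}$$

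*Consider any booster that uses at most $(1+\eta)T_\varepsilon$ rounds of at most $p$ calls each, and*

$$m\le\frac{d\ln(1/\eta)}{C\gamma^2\varepsilon}$$

*samples. Then there are a distribution $\mathcal D$, a target $c$ and a $\gamma$-weak learner with a hypothesis set of VC-dimension at most $d$, such that $\mathrm{er}_{\mathcal D}(g)>\varepsilon$ with probability at least $2/3$.*

So a booster that attains (1) must exceed $T_\varepsilon$ calls by a constant factor. Taking $\eta=\ln^{-1/2}(1/\varepsilon)$ shows that, for large $d$, any booster limited to AdaBoost's $\lceil T_{\varepsilon/4}\rceil$ calls needs

$$\Omega\!\left(\frac{d\ln\ln(1/\varepsilon)}{\gamma^2\varepsilon}\right)$$

samples. Taking $p=5$ shows that Majority-of-5 needs the extra rounds even on five machines, however its runs are modified or combined.

The weak learner in Theorem 1 is deterministic and has no memory. The weak learners of [12] see only a sample from $Q$. Applying ours to the empirical distribution of $O(d/(\eta\gamma)^2)$ samples gives such a learner with advantage $(1-\eta)\gamma$, by uniform convergence. The theorem thus also holds under that definition, with other constants.

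**A Matching Algorithm.** The guarantees for the sample optimal boosters above all use more than $3T_\varepsilon$ calls. Our second result brings the constant arbitrarily close to one, at the price that Theorem 1 demands.

**Theorem 2.** *Let $0<\gamma\le1/16$, let $\varepsilon$ be below a universal constant, and let $\ln^{-1/3}(1/\varepsilon)\le\eta\le1/2$. There is a sequential booster that makes at most $(1+\eta)T_\varepsilon$ calls, uses $O(d\ln(1/\eta)/(\gamma^2\varepsilon))$ samples, and satisfies $\mathbb E[\mathrm{er}_{\mathcal D}(g)]\le\varepsilon/3$ for every $\mathcal D$, every $c$ and every $\gamma$-weak learner with a hypothesis set of VC-dimension at most $d$.*

With Markov's inequality, the two theorems give the following trade-off.

**Corollary 3.** *Let $\gamma\le1/16$ and $\ln^{-1/3}(1/\varepsilon)\le\eta\le1/C$, and let $d$ satisfy (2) with $p=1$. The number of samples needed to reach error $\varepsilon$ with probability $2/3$, using at most $(1+\eta)T_\varepsilon$ calls, is*

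$$\Theta\!\left(\frac{d\ln(1/\eta)}{\gamma^2\varepsilon}\right).$$

Our constants are large, and the algorithm is meant as a proof of tightness rather than for practical use. We do not determine the dependence on a vanishing failure probability.

## 2 Previous Bounds and Techniques

Earlier lower bounds do not separate sample optimal boosters from AdaBoost in the number of calls. The bound (1), and its refinement through the $\gamma$-VC dimension [4], hold for any number of calls. Freund's bound [6] holds for any number of samples. The lower bounds for parallel Boosting [14, 17, 3] determine the number of rounds only up to constant factors. Fewer than $T_\varepsilon$ calls can suffice under additional structure, such as constant VC-dimension [2] or closure of the concept class under XOR [19]. In particular, some lower bound on $d$ is needed in Theorem 1.

Our hard instance starts from Freund's sequence of independent noisy copies of the target. From Karbasi and Larsen [14] and Lyu, Wu and Yang [17] we take the arrangement of hypotheses in layers, and the use of label-independent hypotheses for calls that concentrate on few points. Splitting a weight vector into a heavy head and a light tail goes back to Montgomery-Smith [18]. The new step is to withhold information from different sets of points at geometrically spaced times.

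Our algorithm stops the growth of very large weights, as in [6, 21]. Its weight update is the rule with several learning rates of Gaillard, Stoltz and van Erven [8]. As in [12], we apply a square root generalization bound inside a region of small probability. Improving an error bound by training on the region where earlier hypotheses fail is an idea from Simon [23] and Hanneke [9].

In both proofs, $\theta=2\gamma\le1/8$. The *edge* of $h$ under $Q$ is $\sum_xQ(x)c(x)h(x)$, so a weak learner must return edge at least $\theta$. We use the following facts, for $0\le x<1$ and $\xi\in\{-1,1\}$:

$$\frac{x^2}{2}\le I(x)\le\frac{x^2}{2(1-x^2)},\qquad 1+x\xi=e^{-I(x)+\xi\operatorname{artanh}x}.\tag{3}$$

## 3 Analysis of the Lower Bound

We first explain the idea. Suppose each round reveals one more noisy copy of $c$, with correlation just above $\theta$. The sum of the copies at a point $x$ is a random walk that drifts towards $c(x)$. After $(1+\eta)T_\varepsilon$ rounds, only about an $\varepsilon^{1+\eta}$ fraction of the walks is on the wrong side, so this alone does not stop the booster.

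Now consider a moment when $g\gg\eta T_\varepsilon$ rounds remain. More than an $\varepsilon$ fraction of the walks is still on the wrong side by a distance of order $\theta g$. Most of them would recover in the remaining time. To prevent this, the weak learner *freezes* a set of points whose walks are far from zero, and reveals nothing further about their labels.

It must still answer calls on the frozen points. If a call puts little weight on the wrong walks, then the current signs of the walks form a good hypothesis. Otherwise the call concentrates on the wrong walks. If there are only $O(d/\gamma^2)$ of those, a label-independent class of VC-dimension $O(d)$ contains a hypothesis with edge $\theta$.

When $g/100$ rounds remain, it is too late for the frozen walks to recover. The weak learner releases them and uses the same capacity to freeze a new set. It can do this $\Theta(\ln(1/\eta))$ times, and each time the booster loses $\Omega(d/\gamma^2)$ further points.

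### 3.1 Formal Analysis

**Preliminaries.** We take $C$ large, so that $\eta$ is small. Let

$$L=\ln(1/\varepsilon),\qquad b=(1+\eta)\theta\le1/7,\qquad T=\lfloor(1+\eta)T_\varepsilon\rfloor,\qquad n=\lceil(1+21\eta)T_\varepsilon\rceil.$$

Since $\eta T_\varepsilon\ge\eta L\ge1$, we have $n\le(1+22\eta)T_\varepsilon\le2T_\varepsilon\le L/\gamma^2$. Let $K$ be the largest integer with $100^K\lceil\eta n\rceil\le n/2$. Then $\ln(1/\eta)/10\le K\le\ln(1/\eta)$. For $j=1,\dots,K+1$ set

$$g_j=100^{K+1-j}\lceil\eta n\rceil,\qquad t_j=n-g_j,\qquad a_j=bg_j/50.$$

Also set

$$s=\lfloor d/20\rfloor,\qquad k=\frac{s}{256\theta^2},\qquad\rho=\frac{16\varepsilon}{K},\qquad u=\left\lfloor\frac{k}{2\rho}\right\rfloor.$$

The assumptions of Theorem 1 give

$$n\le2^{s-2},\qquad2pe^{-\eta^2s/32}\le\eta,\qquad k\ge400K,\qquad\varepsilon u\ge5,\qquad m\le u/2.\tag{4}$$

Let $\xi_1,\xi_2,\dots$ be independent signs with mean $b$, and let $\pi_j=\Pr[\xi_1+\dots+\xi_{t_j}\le-a_j]$. Our first lemma says that many walks are far on the wrong side at time $t_j$, and that the last $g_{j+1}$ steps are too few to bring them back. All lemmas are proved after the theorem.

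**Lemma 4.** *For $j=1,\dots,K$, we have $\pi_j\ge16\varepsilon$ and $\Pr[\xi_1+\dots+\xi_{g_{j+1}}<a_j]\ge1/2$.*

**The Instance.** Let $\mathcal D$ be uniform on $\mathcal X=\{1,\dots,u\}$. Draw the following independently for each point $x$:

- a uniform label $c(x)\in\{-1,1\}$;
- a type $\tau(x)\in\{0,\dots,K\}$ with $\Pr[\tau(x)=j]=\rho/\pi_j$ for $j\ge1$, which is at most $1/K$ by Lemma 4;
- for each $t=1,\dots,n$, a sign $\xi_t(x)$ with mean $b$, a uniform bucket $\beta_t(x)\in\{1,\dots,s\}$ and a uniform sign $r_t(x)$.

Put $v_t(x)=c(x)\xi_t(x)$. For $1\le j\le K$ and $t_j<t\le t_{j+1}$, the *frozen set* is

$$F_t=\{x:\tau(x)=j\text{ and }|v_1(x)+\dots+v_{t_j}(x)|\ge a_j\},$$

and the *guess* for $x\in F_t$ is $y(x)=\operatorname{sign}(v_1(x)+\dots+v_{t_j}(x))$. For all other $t$, let $F_t=\emptyset$.

Let $\mathcal R_t$ consist of the functions $x\mapsto\sigma_{\beta_t(x)}r_t(x)$ with $\sigma\in\{-1,1\}^s$. A *base function* of layer $t$ agrees on $F_t$ with $y$ or with a member of $\mathcal R_t$. Outside $F_t$, it agrees with $v_t$ or with a possibly different member of $\mathcal R_t$. The *layer* $\mathcal H_t$ consists of all functions that differ from such a base function on at most $2s$ points.

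Let $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_n\cup\{c\}$. List the layers in order, each in lexicographic order, and put $c$ last. On input $Q$, the weak learner returns the first entry with edge at least $\theta$. This is a $\gamma$-weak learner, since $c$ always qualifies.

Counting $c$, there are at most $n(2^s+1)^2+1\le2^{3s}$ base functions. On any $20s$ points, $\mathcal H$ therefore realizes at most $2^{3s}(10e)^{2s}<2^{20s}$ labelings. Its VC-dimension is thus less than $20s\le d$.

The *visible data* consist of all types, all $\beta_t$ and $r_t$, and the values $v_t(x)$ with $x\notin F_t$. They determine the frozen sets, the guesses and all $n$ layers.

**Analysis.** Theorem 1 follows from two further lemmas. The first says that a new layer can answer a call chosen without knowledge of that layer.

**Lemma 5.** *Fix $c$, the types and $(v_i,\beta_i,r_i)_{i<t}$, and suppose that at most $k$ points of $F_t$ have a wrong guess. For any fixed distribution $Q$, the layer $\mathcal H_t$ contains a hypothesis with edge at least $\theta$ under $Q$, except with probability $2e^{-\eta^2s/32}$.*

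The second says that all the layers together do not reveal enough about $c$.

**Lemma 6.** *Let $g$ be determined by the visible data, the labeled training set and independent randomness. Then $\Pr[\mathrm{er}_{\mathcal D}(g)\le\varepsilon]\le1/10$.*

*Proof of Theorem 1.* For each $j$, the number of points of type $j$ that are frozen with a wrong guess is binomial with mean $u\rho\le k/2$. By Chebyshev's inequality, it exceeds $k$ with probability at most $2/k$. Let $E$ be the event that it is at most $k$ for all $j$. By (4), $\Pr[E]\ge9/10$.

For $t=1,\dots,n+1$, imagine running the booster while answering each call with the first suitable entry of $\mathcal H_1,\dots,\mathcal H_{t-1}$. These answers agree with those of $\mathcal W$. If some round contains a call that has no such answer, we say that the first such round is *blocked at $t$*. Its calls are determined by $c$, the training set, the booster's randomness and the first $t-1$ layers.

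Say that layer $t\le n$ *fails* if all of the following hold:

- at most $k$ points of $F_t$ have a wrong guess;
- some round is blocked at $t$;
- some call of that round has no answer in $\mathcal H_t$.

By Lemma 5, a union bound over the $p$ calls and (4), each layer fails with probability at most $\eta$.

Suppose that $E$ holds and that some round is blocked at $n+1$. Then a round is blocked at every $t$. Its index lies in $\{1,\dots,T\}$, is non-decreasing in $t$, and strictly increases from $t$ to $t+1$ unless layer $t$ fails. Hence at least $n-T$ layers fail. By Markov's inequality, this has probability at most

$$\frac{\eta n}{n-T}\le\frac{2\eta T_\varepsilon}{20\eta T_\varepsilon}=\frac1{10}.$$

So with probability at least $8/10$, the layers answer all calls.

Let $g'$ be the booster's output in that case, and the constant $1$ otherwise. Calls are supported on the training set, so edges can be computed from the training labels. Thus $g'$ satisfies the assumption of Lemma 6. It follows that the true output $g$ has $\Pr[\mathrm{er}_{\mathcal D}(g)\le\varepsilon]\le3/10$. This probability includes the choice of the instance, so the same bound holds for some fixed instance. ∎

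We now prove the three lemmas.

*Proof of Lemma 5.* Condition $Q$ on $F_t$ and on its complement, ignoring a part of mass zero. It suffices to obtain edge $\theta$ on each part separately, changing at most $s$ values there, with failure probability at most $e^{-\eta^2s/32}$.

Let $P$ be one of the two conditional distributions. Call its $s$ heaviest points the *head* and the rest the *tail*. Let $A$ be the mass of the head, and let $\nu^2=\sum_{x\in\text{tail}}P(x)^2$. We always change our hypothesis to agree with $c$ on the head. The best member of $\mathcal R_t$ then has edge

$$A+\sum_{i=1}^s|B_i|,\qquad\text{where}\quad B_i=\sum_{x\in\text{tail}:\ \beta_t(x)=i}P(x)c(x)r_t(x).$$

If $A\ge\theta$, we are done. Assume from now on that $A<\theta$.

Suppose first that $\nu\ge4\theta/\sqrt s$. Every tail weight is at most $A/s\le\nu/\sqrt s$. Each $B_i$ is a sum of independent symmetric terms, so

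$$\mathbb E B_i^2=\frac{\nu^2}{s},\qquad\mathbb E B_i^4\le3\Big(\frac{\nu^2}{s}\Big)^2+\frac1s\sum_{x\in\text{tail}}P(x)^4\le4\Big(\frac{\nu^2}{s}\Big)^2.$$

Hölder's inequality gives $\mathbb E|B_i|\ge(\mathbb EB_i^2)^{3/2}/(\mathbb EB_i^4)^{1/2}\ge\nu/(2\sqrt s)$. Changing $(\beta_t(x),r_t(x))$ for one $x$ changes $\sum_i|B_i|$ by at most $2P(x)$. By McDiarmid's inequality, $\sum_i|B_i|\ge\nu\sqrt s/4\ge\theta$, except with probability $e^{-s/32}$.

Suppose next that $\nu<4\theta/\sqrt s$. If $P$ is the frozen part, the points with a wrong guess have mass at most $A+\sqrt k\,\nu\le1/8+1/4$ by Cauchy–Schwarz. So $y$ has edge at least $1/4\ge\theta$.

If instead $P$ is the other part, we use $v_t$. After the change on the head, its expected edge is $A+b(1-A)\ge\theta+\eta\theta$. By Hoeffding's inequality, the edge is below $\theta$ with probability at most $\exp(-\eta^2\theta^2/(2\nu^2))\le e^{-\eta^2s/32}$. ∎

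*Proof of Lemma 6.* Let $V(x)=\sum_{t:\,x\notin F_t}v_t(x)$. Whether $x$ is frozen depends only on its type and its earlier visible values. Given $c(x)=z$, the probability of the visible data at $x$ is therefore proportional to $\prod_{t:\,x\notin F_t}(1+bzv_t(x))$. By (3), $g^*(x)=\operatorname{sign}V(x)$ is a most likely label, with ties broken arbitrarily.

The rule $g^*$ errs on $x$ whenever, for some $j\ge1$,

$$\tau(x)=j,\qquad\sum_{t\le t_j}\xi_t(x)\le-a_j,\qquad\sum_{t>t_{j+1}}\xi_t(x)<a_j.$$

These three conditions are independent, and different $j$ give disjoint events. By Lemma 4,

$$\Pr[g^*(x)\ne c(x)]\ge\sum_{j=1}^K\frac{\rho}{\pi_j}\cdot\pi_j\cdot\frac12=8\varepsilon.$$

Fix the points in the training set. At least $u/2$ points lie outside it, so the number of errors of $g^*$ outside it is binomial with mean $\mu\ge4\varepsilon u\ge20$. By Chebyshev's inequality, this number is at most $\varepsilon u$ with probability at most $16/(9\mu)\le1/10$.

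Now condition also on the visible data, the training labels and the randomness of $g$. The remaining labels are independent, and $g$ errs on each with at least the probability that $g^*$ does. The number of errors of $g$ outside the training set thus stochastically dominates that of $g^*$. Averaging over the conditioning proves the lemma. ∎

*Proof of Lemma 4.* Write $t=t_j$ and $a=a_j$. By (3), $b^2n\ge\theta^2T_\varepsilon\ge L\ge\eta^{-2}$. Since $g_j\ge100\eta n$, we get $a\ge2b\eta n\ge2\sqrt n$.

The sum $\xi_1+\dots+\xi_{g_{j+1}}$ has mean $a/2$ and variance at most $n/200$. Chebyshev's inequality gives the second claim.

For the first claim, let $\mu=2a/t$. Then $\mu\le b$, because $g_j\le n/2\le t$. The sum $S$ of $t$ independent signs with mean $-\mu$ has mean $-2a$ and variance at most $a^2/4$. It thus lies in $[-3a,-a]$ with probability at least $1/2$.

Consider a sign sequence with such a sum. By (3), the ratio of its probability under mean $b$ to its probability under mean $-\mu$ is

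$$\exp\big(-tI(b)+tI(\mu)+S(\operatorname{artanh}b+\operatorname{artanh}\mu)\big)\ge\exp(-tI(b)-7ab),$$

where we used $\operatorname{artanh}b\le7b/6$. Since $7ab=0.14\,b^2g_j\le I(b)g_j/2$, we obtain

$$\pi_j\ge\tfrac12\exp\big(-I(b)(n-g_j/2)\big)\ge\tfrac12\exp\big(-I(b)\,n\,(1-50\eta)\big).$$

Moreover, $I(b)-I(\theta)\le\eta\theta\cdot b/(1-b^2)\le3\eta I(\theta)$. Hence

$$I(b)\,n\,(1-50\eta)\le(1+3\eta)(1+22\eta)(1-50\eta)L\le(1-20\eta)L.$$

As $\eta L\ge1$, this gives $\pi_j\ge\varepsilon e^{20}/2\ge16\varepsilon$. ∎

## 4 Analysis of Watchlist

We now give the algorithm behind Theorem 2, which we call Watchlist. We cannot afford independent repetitions of AdaBoost, so there is a single run. It is divided into short blocks, and the vote of each block is clipped so that no single block can do much harm to a point.

Most points are handled by AdaBoost's exponential weights, which make progress at the optimal rate. A point is *flagged* when its weight becomes too large for the sample to represent it reliably. Flagged points are rare. This lets us demand a larger margin from them, using a second learning rate, at almost no cost to the other points.

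A flagged point is misclassified only if a constant fraction of the remaining blocks go badly for it. We therefore keep a hierarchy of watchlists. The more bad blocks a point has had, the larger the sample that we draw from its region. Each step up the hierarchy roughly takes the square root of the ratio between the mass of the region and the optimal error $d/(\gamma^2m)$. At the top, this ratio is constant.

Finally, we group the flagged points by the time that remains when they are flagged. There are $O(\ln(1/\eta))$ groups, just as there were $\Theta(\ln(1/\eta))$ frozen sets, and each contributes error $O(d/(\gamma^2m))$. The groups are disjoint, so they can share their training data.

### 4.1 Formal Analysis

**Preliminaries.** In this section, let $D=d/\gamma^2$ and $L=\ln(m/D)$. We assume that $L$ exceeds a large universal constant and that $L^{-1/3}/2\le\eta\le1/2$. Set

$$\ell=\lceil\sqrt L/I(\theta)\rceil,\qquad w=\ell I(\theta),\qquad N=\lfloor(1+\eta)L/w\rfloor,\qquad J=\lceil\ln^2L\rceil,\qquad\alpha=\operatorname{artanh}\theta.$$

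Then $\sqrt L\le w\le\sqrt L+1$ and $N\le2w$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$. The algorithm runs $N$ blocks of $\ell$ calls, each as follows.

> **Algorithm 1: Block$(Q,Z_1,\dots,Z_q)$**
>
> **Input:** A distribution $Q$ on training points, and nonempty multisets $Z_1,\dots,Z_q$ of training points, where $0\le q\le w$.
>
> 1. For each $x$ in the support of $Q$, create an item with weight $Q(x)$ and rate $\theta/(1-\theta^2)$.
> 2. For each element of each $Z_i$, create an item with weight $1/(q|Z_i|)$ and rate $\theta/100$.
> 3. For $t=1,\dots,\ell$:
>    - Obtain $h_t$ from $\mathcal W$, on the distribution in which each item gives its point a mass proportional to its weight times its rate.
>    - Multiply the weight of each item, with point $x$ and rate $\lambda$, by $1-\lambda(c(x)h_t(x)-\theta)$.
> 4. Return $f=\operatorname{clip}\big(\frac{\alpha}{2w}\sum_th_t\big)$.

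Let $f_n$ be the output of block $n$. For every $x\in\mathcal X$, define

$$z_n(x)=c(x)f_n(x),\qquad Y_n(x)=\sum_{i\le n}w(1-2z_i(x)).$$

The point $x$ is *flagged* at the first time $\sigma(x)$ at which $Y_{\sigma(x)}(x)>L-8w$. Let $\varphi_n(x)=0$ if $x$ has been flagged by time $n$, and let $\varphi_n(x)=e^{Y_n(x)-L+8w}\le1$ otherwise. A block $n>\sigma(x)$ is *bad* for $x$ if $z_n(x)<0.8$. The algorithm computes these quantities only on training points.

For each power of two $G\in[\eta N/5,2N]$, *group $G$* consists of the flagged points with $G/2<N-\sigma(x)\le G$. For this group, define

$$\Delta_i=\left\lfloor\frac{G}{50i^2}\right\rfloor\quad(1\le i\le J),\qquad r_i=2\sum_{i<i'\le J}\Delta_{i'}\quad(0\le i\le J).$$

Since $G=\Omega(L^{1/6})$, we have $G\ge50J^2$. Therefore

$$G/\Delta_i\le100i^2,\qquad r_J=0,\qquad r_0<G/12.\tag{5}$$

For each group $G$ and each *level* $i=1,\dots,J$, split the last $\min\{G,N\}$ blocks into at most $100i^2$ consecutive *epochs* of at most $\Delta_i$ blocks.

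A *Poisson sample of intensity $a$* consists of a $\mathrm{Poisson}(a)$ number of i.i.d. points from $\mathcal D$. Equivalently, the multiplicities of the points $x$ are independent $\mathrm{Poisson}(a\mathcal D(x))$ variables.

> **Algorithm 2: Watchlist$(S,\mathcal W,\eta)$**
>
> 1. Set the first point of $S$ aside as a spare. From the rest, take the following independent Poisson samples, and return the constant $1$ if $S$ runs out:
>    - $S_1,\dots,S_N$, each of intensity $m/(4N)$;
>    - $S_{i,e}$ for $i\le J$ and $e\le100i^2$, of intensity $m_i=m/(800i^4)$.
> 2. For $n=1,\dots,N$:
>    - For each group $G$ and level $i$ whose $e$'th epoch starts with block $n$, let $U_{G,i,e}$ be the set of points already flagged in group $G$ that have had at least $r_i$ bad blocks. The multiset $S_{i,e}\cap U_{G,i,e}$ is *active* during this epoch.
>    - Let $Q$ be the distribution on $S_n$ proportional to $\varphi_{n-1}$. If the total weight is zero, let $Q$ be the point mass on the spare.
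>    - Run Block on $Q$ and all nonempty active multisets to obtain $f_n$.
> 3. Return $g=\operatorname{sign}(f_1+\dots+f_N)$.

There are $O(\ln(1/\eta))$ groups, so at most $O(J\ln(1/\eta))\le w$ multisets are active at once, as Block requires. The intensities sum to at most $m/2$. By Chebyshev's inequality, $S$ runs out with probability at most $2/m$. We analyze the algorithm with an unlimited supply of points and add $2/m$ to the error at the end.

**Analysis.** Theorem 2 is a consequence of the following bound.

**Lemma 7.** *Watchlist makes at most $(1+\eta)L/I(\theta)$ calls, and $\mathbb E[\mathrm{er}_{\mathcal D}(g)]\le C_1\ln(1/\eta)\,D/m$ for a universal constant $C_1\ge1$.*

*Proof of Theorem 2.* Run Watchlist with parameter $\eta/2$ on $m=\lceil3C_1D\ln(2/\eta)/\varepsilon\rceil$ samples. For small $\varepsilon$, the assumption $\eta\ge\ln^{-1/3}(1/\varepsilon)$ gives

$$\ln(1/\varepsilon)\le L\le(1+\eta/4)\ln(1/\varepsilon).$$

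Hence Lemma 7 applies. The expected error is at most $\varepsilon/3$, and the number of calls is at most $(1+\eta/2)(1+\eta/4)T_\varepsilon\le(1+\eta)T_\varepsilon$. ∎

To prove Lemma 7 we use three more lemmas, whose proofs follow afterwards. The first describes what a block achieves on its input.

**Lemma 8.** *Let $f$ be the output of Block, and let $z=cf$. Then $\mathbb E_{x\sim Q}[e^{w(1-2z(x))}]\le3$. Moreover, at most an $e^{-w/2000}$ fraction of each $Z_i$ has $z(x)<0.9$.*

The second transfers such statements to $\mathcal D$. It is a weighted form of the square root bound used in [12].

**Lemma 9.** *Let $\Pi$ be a Poisson sample of intensity $a$. Fix $\varphi:\mathcal X\to[0,1]$ and a $\Lambda$-Lipschitz function $\psi:[-1,1]\to\mathbb R$. Then, for a universal constant $C_2$,*

$$\mathbb E\sup_f\Big(\mathbb E_{\mathcal D}[\varphi\,\psi(cf)]-\frac1a\sum_{x\in\Pi}\varphi(x)\psi(c(x)f(x))\Big)\le C_2\Lambda\sqrt{\frac{D\,\mathbb E_{\mathcal D}[\varphi]}{a}},$$

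*where $f$ ranges over all functions $\operatorname{clip}(\frac{\alpha}{2w}\sum_{t\le\ell}h_t)$ with $h_1,\dots,h_\ell\in\mathcal H$.*

The third says that flagged points are rare.

**Lemma 10.** *The expected mass under $\mathcal D$ of the flagged points is at most $e^{12w-L}$.*

*Proof of Lemma 7.* The number of calls is $N\ell=Nw/I(\theta)\le(1+\eta)L/I(\theta)$.

We first locate the errors. If $g(x)\ne c(x)$, then $\sum_nz_n(x)\le0$, and so $Y_N(x)\ge Nw\ge(1+\eta)L-w$. Thus $x$ is flagged at some time $\sigma$. A block increases $Y$ by at most $3w$, so $Y_\sigma(x)\le L-5w$ and $Y_N(x)-Y_\sigma(x)>\eta L$. Consequently $R=N-\sigma$ satisfies $R>\eta L/(3w)\ge\eta N/5$, and $x$ belongs to some group $G$.

A block after $\sigma$ that is not bad decreases $Y$ by at least $0.6w$. If at most $R/6$ blocks were bad, we would have

$$Y_N(x)-Y_\sigma(x)\le3w\cdot\frac R6-0.6w\cdot\frac{5R}6=0.$$

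So $x$ has more than $R/6>G/12>r_0$ bad blocks.

Fix a group $G$. Let $M_i$ be the expected mass of its points that have at least $r_i$ bad blocks at the end. It suffices to show that $M_0=O(e^{-L})=O(D/m)$, since we can then sum over the groups.

Consider the start of epoch $e$ at level $i$, and write $U=U_{G,i,e}$. So far, the run has depended on $S_{i,e}$ only through its multiplicities on sets $U_{G',i,e}$ with $G'\ne G$. Each of these sets was determined before its multiplicities were used, and each is disjoint from $U$. Conditioned on the run so far, $S_{i,e}\cap U$ is therefore distributed as the restriction to $U$ of a fresh Poisson sample of intensity $m_i$.

Apply Lemma 9 under this conditioning. Take $\varphi$ to be the indicator of $U$. Take $\psi$ to be $1$ below $0.8$, $0$ above $0.9$, and linear in between. For each block $n$ of the epoch, Lemma 8 bounds the sum over the sample by $e^{-w/2000}|S_{i,e}\cap U|$. Using $\mathbb E[\mathcal D(U)]\le M_i$ and Jensen's inequality, we get

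$$\mathbb E\big[\mathcal D(\{x\in U:z_n(x)<0.8\})\big]\le e^{-w/2000}M_i+10C_2\sqrt{DM_i/m_i}.\tag{6}$$

Now take a point of group $G$ that ends with at least $r_{i-1}=r_i+2\Delta_i$ bad blocks. From the first moment at which it is flagged and has $r_i$ bad blocks, fewer than $\Delta_i$ blocks pass before a new epoch of level $i$ starts. From then on, it lies in the set $U$ of every epoch of that level. It is thus counted on the left of (6) for at least $\Delta_i$ blocks. Summing (6) over at most $G$ blocks and using (5) gives

$$M_{i-1}\le100i^2\Big(e^{-w/2000}M_i+10C_2i^2\sqrt{800\,e^{-L}M_i}\Big).$$

Let $\mu_i=\max\{1,e^LM_i\}$ and $\kappa=1/24000$. Lemma 10 gives $\mu_i\le e^{12w}$, and hence $e^{-w/2000}\le\mu_i^{-\kappa}$. It follows that $\mu_{i-1}\le C_3i^4\mu_i^{1-\kappa}$ for a universal constant $C_3\ge1$. Taking logarithms and unrolling,

$$\ln\mu_0\le\sum_{i\ge1}(1-\kappa)^{i-1}\ln(C_3i^4)+12w(1-\kappa)^J=O(1),$$

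because $J\ge\ln^2L$ and $w\le\sqrt L+1$. Thus $M_0=O(e^{-L})$. ∎

*Proof of Lemma 10.* Let $\Phi_n=\mathbb E[\mathbb E_{\mathcal D}[\varphi_n]]$, so that $\Phi_0=e^{8w-L}$. Let $P_n$ be the expected mass of the points flagged at time $n$. For every $x$,

$$\varphi_n(x)+\mathbf 1\{\sigma(x)=n\}\le\varphi_{n-1}(x)\,e^{w(1-2z_n(x))}.$$

The sample $S_n$ is independent of $\varphi_{n-1}$, and by Lemma 8,

$$\sum_{x\in S_n}\varphi_{n-1}(x)e^{w(1-2z_n(x))}\le3\sum_{x\in S_n}\varphi_{n-1}(x).$$

Apply Lemma 9 with $\psi(z)=e^{w(1-2z)}$, which is $2we^{3w}$-Lipschitz on $[-1,1]$. With Jensen's inequality, and for large $L$,

$$\Phi_n+P_n\le3\Phi_{n-1}+2C_2we^{3w}\sqrt{4Ne^{-L}\Phi_{n-1}}\le3\Phi_{n-1}+\sqrt{\Phi_0\Phi_{n-1}}.$$

By induction, $\Phi_n+P_n\le4^n\Phi_0$. Since $N\le2w$, we conclude that $\sum_nP_n\le4^{N+1}\Phi_0\le e^{12w-L}$. ∎

*Proof of Lemma 8.* Write $\xi_t=c(x)h_t(x)$. All weights stay positive. In step $t$, the total weight decreases by the sum over items of weight times rate times $\xi_t-\theta$. This is non-negative, since $h_t$ has edge at least $\theta$. The total weight therefore never exceeds $2$.

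For an item from $Q$, the update factor is $(1-\theta\xi_t)/(1-\theta^2)=e^{I(\theta)-\alpha\xi_t}$ by (3). Hence $\mathbb E_Q[e^{w-\alpha\sum_t\xi_t}]\le2$. Clipping lowers $z$ only when it sets $z=1$, so

$$e^{w(1-2z)}\le e^{w-\alpha\sum_t\xi_t}+e^{-w}.$$

This proves the first claim.

For an item from $Z_i$ with $z(x)<0.9$, we have $\sum_t\xi_t<1.8\ell I(\theta)/\alpha\le0.92\,\theta\ell$, by (3) and $\alpha\ge\theta$. Put $\lambda=\theta/100$ and use $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$. The logarithm of the item's weight then grows by at least

$$0.08\lambda\theta\ell-2\lambda^2\ell=0.0006\,\theta^2\ell\ge w/1000.$$

Such items therefore make up at most a $2qe^{-w/1000}\le e^{-w/2000}$ fraction of $Z_i$, as $q\le w$ and $w$ is large. ∎

*Proof of Lemma 9.* We use two standard facts about independent uniform signs $\sigma_i$.

The first is the contraction lemma [22, Lemma 26.9]. If each $\psi_i$ is $B$-Lipschitz, then $\mathbb E\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le B\,\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i$ for any bounded set $V$ of vectors.

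The second is that, for any points $x_i$ and real numbers $b_i$,

$$\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ib_ih(x_i)=O\Big(\sqrt{d\textstyle\sum_ib_i^2}\Big).$$

This is Dudley's chaining bound for VC classes [5], applied with the probability measure proportional to $b_i^2$.

Write the expectation over $\mathcal D$ as $1/a$ times the expected sum over an independent copy $\Pi'$ of $\Pi$. The union of $\Pi$ and $\Pi'$ is a Poisson sample $x_1,x_2,\dots$ of intensity $2a$, in which each point belongs to $\Pi$ or $\Pi'$ according to a fair coin. By Jensen's inequality, the quantity in the lemma is at most

$$\frac1a\,\mathbb E\sup_f\sum_i\sigma_i\varphi(x_i)\psi(c(x_i)f(x_i)).$$

Let $\bar h=\frac1\ell\sum_th_t$. Since $\alpha\ell/(2w)\le1/\gamma$, the value $\varphi(x_i)\psi(c(x_i)f(x_i))$ is a $(\Lambda/\gamma)$-Lipschitz function of $\varphi(x_i)\bar h(x_i)$. After contraction, the expression is linear in $\bar h$, so the supremum may be taken over $\mathcal H$. The second fact then bounds it by

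$$O\Big(\frac{\Lambda}{a\gamma}\Big)\,\mathbb E\sqrt{d\textstyle\sum_i\varphi(x_i)^2}.$$

Finally, $\mathbb E\sum_i\varphi(x_i)^2\le2a\,\mathbb E_{\mathcal D}[\varphi]$, and Jensen's inequality completes the proof. ∎
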